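# On path analysis models whose hidden variable is absent

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Graphical criteria for the identification of a path analysis model with one hidden variable presuppose that this variable has an effect. We ask what is learnt when the model is fitted to data on which it has none. The setting is Bayesian, with Gaussian residuals and a bounded, compactly supported prior density that is bounded away from zero near the true value. The directed acyclic graph and the position of the hidden node are arbitrary. When the hidden variable is marginalised over, or conditioned on at a point, the posterior distribution of each path coefficient between observed variables behaves in one of four ways, and we characterise each. It contracts at rate $n^{-1/2}$; it contracts at rate $n^{-1/4}$ and at no faster power of $n$; it is consistent without any polynomial rate; or it stays away from the true value. The last two cases occur even in identified models. We also find the exact order of the Bayes factor, and give the corresponding rates for conditioning on a half-line. For almost all true values, the order of the Bayes factor and the set of consistently estimated coefficients are read from one maximum flow in a network built from the graph.

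*Some key words*: Bayes factor; Directed acyclic graph; Extended skew-normal distribution; Latent variable; Learning coefficient; Posterior consistency.

## 1. INTRODUCTION

A hidden variable is often put into a path analysis model as a precaution against confounding or selection. Stanghellini & Wermuth (2005) considered three ways in which it may enter: it is marginalised over, fixed at a point, or restricted to a half-line. For the first two they derived sufficient conditions for identification from the odd-cycle rule of Stanghellini (1997) and Vicard (2000), and for the third they used the skewness of the observed distribution. Leung et al. (2016) gave wider conditions for generic finite identifiability when the hidden variable is a common parent of all the others. These results leave out the parameter values at which the hidden variable has no effect. Those are the values that arise when the precaution was unnecessary. Does the analysis then recover the path coefficients, and how quickly does it dismiss the hidden variable?

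For mixtures with superfluous components, a question of this kind was answered by Rousseau & Mengersen (2011). For analytic models, Watanabe (2009) showed that the order of the marginal likelihood is governed by a learning coefficient and its multiplicity, which have to be found model by model. The closest results that we know are those of Drton et al. (2017), for Gaussian latent forests and other monomial parametrisations, and of Drton et al. (2025), for factor analysis. They also treat true distributions in which some hidden variables are present, which we do not. Their graphical models have neither a recursive system among the observed variables nor selection, and their results concern the marginal likelihood rather than individual parameters.

In this paper both questions are answered for every directed acyclic graph with one hidden node, under the assumptions of § 3·1. Each missing arrow is shown to constrain a product of two linear forms in suitable coordinates for the hidden effects. The forms may be linearly dependent, so that the theory for monomials does not apply directly. The answers in §§ 5 and 6 are expressed through these forms and hold at all true values with no hidden effect. In § 7 we turn the criteria for consistency and for the Bayes factor into graphical ones, valid at almost all such values.

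An example from § 8 shows that identification is a poor guide. Let a hidden confounder act on a complete graph of $s\ge2$ variables and have $t\ge2$ further indicators. The model is identified for all such $s$ and $t$. If there is in fact no confounder, the path coefficients among the $s$ variables are recovered at rate $n^{-1/2}$ when $t>s$, without any polynomial rate when $t=s$, and not at all when $t<s$.

## 2. KNOWN RESULTS

### 2·1. *Paths, flows and cuts*

In a directed acyclic graph with weighted arrows, consider the matrix whose entries are the sums, over directed paths between two given nodes, of the products of the weights. Each minor is a signed sum of the weights of the systems of node-disjoint paths between the two sets that index it (Lindström, 1973). By Menger's theorem, the largest number of node-disjoint paths from one set to another equals the smallest number of nodes that meet all such paths.

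In a network with source $o$ and sink $o'$, a cut is a set of vertices containing $o$ but not $o'$. Its capacity is the total capacity of the arcs leaving it. The least capacity equals the value of a maximum flow, which can be taken integral if the finite capacities are integers. The residual graph of a maximum flow consists of the unsaturated arcs and the reversals of the arcs that carry flow. The minimum cuts are exactly the cuts that no residual arc leaves (Picard & Queyranne, 1980).

### 2·2. *An integral over a polyhedron*

Throughout, $C$ is a positive constant that may change from line to line, and $a\asymp b$ means that $a/b$ is bounded away from zero and infinity. The following form of Laplace's method is standard.

LEMMA 1. *Let $P\subseteq[0,\infty)^q$ be a polyhedron with nonempty interior, on which $s(w)=\sum w_t$ attains its minimum $s_0$ on a face $F$ of dimension $e$. Give $P$ the measure $\exp\{-\Lambda s(w)\}\,dw$. As $\Lambda\to\infty$,*

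(i) *the total mass is of order $\Lambda^{e-q}\exp(-\Lambda s_0)$, and every neighbourhood of a point of $F$ has a share of it that is bounded away from zero;*

(ii) *the share of $\{\mathrm{dist}(w,F)>M/\Lambda\}$ tends to zero if also $M\to\infty$;*

(iii) *for fixed $M$, the share of $\{|f(w)|\le M/\Lambda\}$ tends to zero if the linear function $f$ does not vanish identically on $F$.*

*Proof.* The face $F$ is compact, and $s(w)-s_0\asymp\mathrm{dist}(w,F)$ on $P$ by the error bound of Hoffman (1952). The points within distance $t$ of $F$ have volume $O(t^{q-e}+t^q)$. If $F_0$ is a nonempty relatively open subset of $F$ and $B$ is a ball in $P$, then for small $t$ the set $(1-t)F_0+tB$ lies in $P$, is within $O(t)$ of $F_0$ and has volume at least $t^{q-e}/C$. Integration over $t$ gives (i) and (ii). For fixed $M_1$, the points with $\mathrm{dist}(w,F)\le M_1/\Lambda$ and $|f(w)|\le M/\Lambda$ have volume $O(\Lambda^{e-q-1})$. Together with (ii), this gives (iii). □

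## 3. PATH ANALYSIS AND RELATED LINEAR FORMS

### 3·1. *The model*

Let $O=\{1,\ldots,p\}$ be the observed nodes of a directed acyclic graph and $L$ the hidden node. Number the nodes so that $j\to i$ implies $j>i$ and so that, for some $0\le\ell\le p$,
$$\mathrm{chl}(L)\subseteq\{1,\ldots,\ell\},\qquad \mathrm{par}(L)\subseteq\{\ell+1,\ldots,p\}.$$
Each variable, centred at its mean, is a linear combination of its centred parents plus an independent Gaussian residual of positive variance. The coefficient of $j\to i$ is $\alpha_{ij}$, taken as zero if the arrow is missing, and the residual variance of $Y_i$ is $\delta_i$. We set $E(Y_O)=\xi$, $E(Y_L)=0$ and $\mathrm{var}(Y_L)=1$, and write $\lambda=\mathrm{cov}(Y_O,Y_L)$.

The parameter is $\theta=(\omega,\gamma)$. Here $\gamma\in\mathbb R^q$, with $q\ge1$, contains the coefficients of the arrows at $L$, and $\omega\in\mathbb R^d$ contains $\xi$, $\delta_1,\ldots,\delta_p$ and the other path coefficients. It ranges over an open set $\Theta$.

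We observe $n$ independent copies of a vector $X$, whose distribution is one of the following:

(a) that of $Y_O$;

(b) that of $Y_O$ given $Y_L=\tau$;

(c) that of $Y_O$ given $Y_L\ge\tau$, which is extended skew-normal (Capitanio et al., 2003).

In each scheme $X=\xi+\lambda U+E$, where $E\sim N(0,\Sigma_{OO.L})$ is independent of $U$, and $U$ is respectively standard normal, constant or truncated normal. Put $\sigma^2=\mathrm{var}(U)$ and
$$\mu=E(X),\qquad \Gamma=\mathrm{cov}(X)=\Sigma_{OO.L}+\sigma^2\lambda\lambda^{\rm T}.$$
In scheme (c), $0<\sigma^2<1$ and the third cumulant of $U$ is positive, because the normal hazard function has first derivative in $(0,1)$ and positive second derivative (Sampford, 1953).

The following assumptions hold for the rest of the paper. The true value is a fixed point $\theta_0=(\omega_0,0)$, so that $X\sim N(\xi_0,\Sigma_0)$. The prior $\pi$ has a bounded density with compact support in $\Theta$, and this density is bounded away from zero near $\theta_0$. The value $\tau$ is known, or has a compactly supported prior independent of $\theta$. All constants below are uniform for $\tau$ in a compact set, by continuity, so $\tau$ is suppressed and integration over it is understood.

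The posterior is denoted by $\Pi_n$. The Bayes factor of the model against the submodel $\gamma=0$, whose prior is assumed to satisfy the corresponding conditions, is denoted by $B_n$. Statements in probability refer to the true distribution.

### 3·2. *Links and covers*

Call the pairs $(i,j)$ with $1\le i\le j\le p$ *cells*. The *initial* cells are $(i,i)$ for $i\le\ell$ and $(\ell+1,j)$ for $j>\ell$. Among them, the *inputs* are $(i,i)$ for $i\in\mathrm{chl}(L)$ and $(\ell+1,j)$ for $j\in\mathrm{par}(L)$.

Let $y\in\mathbb R^q$ be indexed by the neighbours of $L$. We attach to each cell a linear form $z_{ij}$ in $y$. The input in column $j$ receives $y_j$, the other initial cells receive zero, and
$$z_{ij}=z_{i+1,j}-\alpha^0_{ij}z_{ii}\qquad(i<j),\tag{1}$$
where the $\alpha^0_{ij}$ are the true coefficients. Working away from row $\ell+1$ in both directions determines all the forms.

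Put $\kappa_i=-\sigma^2$ for $i\le\ell$ and $\kappa_i=1-\sigma^2$ for $i>\ell$, and call node $i$ *active* if $\kappa_i\neq0$. Thus the active nodes are those with $i\le\ell$ in scheme (a), those with $i>\ell$ in scheme (b), and all observed nodes in scheme (c).

DEFINITION. *Each missing arrow $j\to i$, with $i<j$ and $i$ active, gives two links, the ordered pairs $(z_{ii},z_{ij})$ and $(z_{ij},z_{ii})$. A cover is a pair $(S,T)$ of spaces of linear forms such that $u\in S$ or $v\in T$ for every link $(u,v)$. Its size is $\dim S+\dim T$, and it is nested if $S\subseteq T$. The least size of a cover is $r$. The largest number of nested minimum covers with $S_1\subsetneq\cdots\subsetneq S_m$ is $m$.*

By the matroid intersection theorem of Edmonds (1970), $r$ is also the largest number of links whose first members are linearly independent and whose second members are linearly independent. Nested covers, and the cover $(S^*,T^*)$ below, are close relatives of the nested and dominant 2-covers of fractional matroid matching (Chang et al., 2001; Oki & Soma, 2022).

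In a minimum cover, $T$ is the span of the forms $v$ in the links $(u,v)$ with $u\notin S$, and symmetrically for $S$. Hence both spaces are spanned by forms of cells, $S$ determines $T$, and $T$ decreases as $S$ increases.

LEMMA 2. (i) *There is a nested minimum cover $(S^*,T^*)$ such that $S^*\subseteq S$ and $T\subseteq T^*$ for every minimum cover $(S,T)$. Moreover $r\le q$, with equality if and only if $T^*$ contains all linear forms.*

(ii) *Every nested minimum cover belongs to a chain of $m$ nested minimum covers.*

*Proof.* If $(S,T)$ and $(S_1,T_1)$ are minimum covers, then $(S\cap S_1,T+T_1)$ and $(S+S_1,T\cap T_1)$ are covers whose sizes add to $2r$, so both are minimum. The minimum covers therefore form a modular lattice of finite height, on which $(S,T)'=(T,S)$ reverses the order. Its least element is the cover in (i). The zero space and the space of all forms make a cover of size $q$, which gives the rest of (i).

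For (ii) we use the argument familiar from Witt's theorem on isotropic subspaces. Let $h$ be the height function of the lattice, so that $h(a)+h(a')$ is constant. An element $a$ is nested when $a\le a'$, and then so is everything below it. Hence $m-1$ is the greatest height of a nested element. Let $a$ and $b$ be nested, with $h(b)=m-1$. Then $c=a\vee(b\wedge a')$ lies below $c'=a'\wedge(b'\vee a)$, and
$$h(c)=h(a)+h(b\wedge a')-h(a\wedge b)=h(b)+h(a\wedge b')-h(a\wedge b)\ge h(b).$$
A maximal chain from the least element through $a$ to $c$ has $m$ members. □

By a *target* $g$ we mean a path coefficient $\alpha_{ij}$ between observed nodes, a residual variance $\delta_i$, or the square of the coefficient of the arrow between $L$ and a neighbour $j$. Its *pair* $(u,v)$ is, respectively,
$$(z_{ii},z_{i+1,j}),\qquad(z_{ii},z_{ii}),\qquad(y_j,y_j),$$
except that in the first two cases it is $(0,0)$ if $i$ is not active. For each nested minimum cover, count how many of the four statements
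$$u\in S,\qquad u\in T,\qquad v\in S,\qquad v\in T$$
are true. The *index* $k\in\{0,1,2\}$ of the target is the least of these counts, or $2$ if the least count exceeds $2$. The true value of $g$ is $g_0$.

### 3·3. *A change of coordinates*

Let $\iota=1$ in scheme (c) and $\iota=0$ otherwise, and define
$$\rho(\theta)=|\mu-\xi_0|+|\Gamma-\Sigma_0|+\iota|\lambda|^3.$$

LEMMA 3. *There is a diffeomorphism $\theta\mapsto(\psi,y)$ from $\Theta$ onto an open subset of $\mathbb R^d\times\mathbb R^q$, taking $\theta_0$ to $(\omega_0,0)$, with the following properties.*

(i) *The function*
$$\tilde\rho=|\psi-\omega_0|+\max_{\text{links }(u,v)}|u(y)v(y)|+\iota|y|^3$$
*satisfies $\tilde\rho\le C\rho$ on the support of $\pi$, and $\rho\le C\tilde\rho$ near $\theta_0$. An empty maximum is zero.*

(ii) *For a target $g$ with pair $(u,v)$, on the support of $\pi$,*
$$|g-g_0|\le C\{|u(y)v(y)|+\rho\},\qquad |u(y)v(y)|\le C(|g-g_0|+\rho).$$

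*Proof.* Let $\beta_{ij}$ and $\nu_i$ be the coefficients and the residual variance in the least squares regression of $X_i$ on $X_{i+1},\ldots,X_p$. Let the subscript $[i]$ denote restriction to $\{i,\ldots,p\}$, and put
$$c^{-2}=1+(1-\sigma^2)\lambda_{[\ell+1]}^{\rm T}\Gamma_{[\ell+1]}^{-1}\lambda_{[\ell+1]},\qquad(\zeta_{ii},\ldots,\zeta_{ip})=c\,\lambda_{[i]}^{\rm T}\Gamma_{[i]}^{-1},\qquad Q_i=\sum_{l\ge i}\nu_l\zeta_{ll}^2,$$
with $c>0$ and empty sums equal to zero. With $R=\{i+1,\ldots,p\}$, partitioned inversion gives
$$\zeta_{ii}=c(\lambda_i-\beta_{iR}\lambda_R)/\nu_i,\qquad\zeta_{ij}=\zeta_{i+1,j}-\beta_{ij}\zeta_{ii},\qquad Q_i=c^2\lambda_{[i]}^{\rm T}\Gamma_{[i]}^{-1}\lambda_{[i]}.\tag{2}$$
In particular $c^2+(1-\sigma^2)Q_{\ell+1}=1$.

The matrix $\Gamma+\kappa_i\lambda\lambda^{\rm T}$ is $\Sigma_{OO.L}$ for $i\le\ell$ and $\Sigma_{OO}$ for $i>\ell$. In both cases, regressing $i$ on $R$ in this matrix gives $\alpha_{iR}$ and $\delta_i$. Now
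$$\Gamma_{iR}+\kappa_i\lambda_i\lambda_R^{\rm T}=\beta_{iR}(\Gamma_{RR}+\kappa_i\lambda_R\lambda_R^{\rm T})+\kappa_i\nu_i\zeta_{ii}\lambda_R^{\rm T}/c,$$
$$\lambda_R^{\rm T}(\Gamma_{RR}+\kappa_i\lambda_R\lambda_R^{\rm T})^{-1}=\frac{c\,\zeta_{i+1,R}}{c^2+\kappa_iQ_{i+1}},\qquad\frac{\det(\Gamma+\kappa_i\lambda\lambda^{\rm T})_{[t]}}{\det\Gamma_{[t]}}=\frac{c^2+\kappa_iQ_t}{c^2}>0.$$
It follows that
$$\alpha_{ij}=\beta_{ij}+\frac{\kappa_i\nu_i\zeta_{ii}\zeta_{i+1,j}}{c^2+\kappa_iQ_{i+1}},\qquad\delta_i=\nu_i+\frac{\kappa_i\nu_i^2\zeta_{ii}^2}{c^2+\kappa_iQ_{i+1}}.\tag{3}$$
For $i\le\ell$ we have $\alpha_{iL}=\lambda_i-\alpha_{iR}\lambda_R$, while the $\alpha_{Lj}$ come from regressing $Y_L$ on $Y_{[\ell+1]}$. The same identities therefore give
$$\alpha_{iL}=\frac{c\,\nu_i\zeta_{ii}}{c^2+\kappa_iQ_{i+1}}\quad(i\le\ell),\qquad\alpha_{Lj}=c\,\zeta_{\ell+1,j}\quad(j>\ell).\tag{4}$$
Thus $\zeta$ vanishes at the initial cells that are not inputs. Let $y$ consist of its values at the inputs, and let $\psi$ consist of $\mu$, the $\nu_i$, and the $\beta_{ij}$ that correspond to arrows. For a missing arrow, (2) and (3) give
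$$\beta_{ij}=-\frac{\kappa_i\nu_i\zeta_{ii}\zeta_{i+1,j}}{c^2+\kappa_iQ_{i+1}}=-\frac{\kappa_i\nu_i\zeta_{ii}\zeta_{ij}}{c^2+\kappa_iQ_i}.\tag{5}$$

We can recover $\theta$ from $(\psi,y)$ as follows. For $i>\ell$ the last denominator in (5) equals $1-\kappa_i\sum_{\ell<l<i}\nu_l\zeta_{ll}^2$. The second expression in (5), used alternately with (2), therefore yields rows $\ell+1,\ldots,p$ of $\beta$ and $\zeta$, and then $c$. The first expression, with (2), next yields rows $\ell,\ldots,1$. This determines $\Gamma$, $\lambda$ and $\theta$. Hence $\theta\mapsto(\psi,y)$ has a smooth left inverse. Since the dimensions agree, it is a diffeomorphism onto an open set.

Let $D$ be the sum of $|\psi-\omega_0|$ and the largest $|\beta_{ij}|$ over missing arrows. On the compact support of $\pi$ we have $|\lambda|\asymp|y|$ and $\rho\asymp D+\iota|y|^3$. By (5), the largest such $|\beta_{ij}|$ is of the same order as the largest $|\zeta_{ii}\zeta_{ij}|$ over missing arrows with $i$ active. The recursion in (2) is (1) with $\beta$ in place of $\alpha^0$, so
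$$|\zeta_{ii}\zeta_{tj}-z_{ii}(y)z_{tj}(y)|\le C|y|^2D\tag{6}$$
for all $i$ and all cells $(t,j)$. This gives $\tilde\rho\le C\rho$. It also gives $D\le C\tilde\rho+C|y|^2D$, and for small $y$ the last term can be absorbed on the left. Part (ii) follows from (3), (4) and (6). □

## 4. PRIOR AND POSTERIOR MASS

Let $\mathcal F$ be the set of nonzero forms of cells. It contains the coordinates, and we use the norm $|y|=\max_{f\in\mathcal F}|f(y)|$. For fixed $R>0$ put
$$N(\varepsilon)=\{y:\ |y|\le R,\ |u(y)v(y)|\le\varepsilon\text{ for every link }(u,v)\}.$$
Shares of $N(\varepsilon)$ are measured by volume.

LEMMA 4. *Let $(u,v)$ be the pair of a target of index $k$. As $\varepsilon\to0$,*

(i) $\mathrm{vol}\,N(\varepsilon)\asymp\varepsilon^{r/2}\{\log(1/\varepsilon)\}^{m-1}$;

(ii) *the share of $N(\varepsilon)$ on which $|uv|>M\varepsilon^{k/2}$ tends to zero if also $M\to\infty$;*

(iii) *if $k<2$ and $a>k/2$, the share on which $|uv|>\varepsilon^a$ is bounded away from zero;*

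(iv) *if $u\in T^*$ or $v\in T^*$, the share on which $|uv|>\eta$ tends to zero for each $\eta>0$; otherwise the share on which $|uv|\le\eta$ tends to zero if also $\eta\to0$.*

*Proof.* By homogeneity we may take $R=1$. Put $\Lambda=\log(1/\varepsilon)$. We decompose according to flags of subspaces, as is done for Bergman fans (Ardila & Klivans, 2006).

For an ordered basis $b=(b_1,\ldots,b_q)$ drawn from $\mathcal F$ and for $f\in\mathcal F$, let $t(f)$ be the least $t$ with $f\in\mathrm{span}(b_1,\ldots,b_t)$. Write $w(f)=w_{t(f)}$ for $w\in\mathbb R^q$, and let
$$P_b=\{w:\ w_1\ge\cdots\ge w_q\ge0,\ \ w(f)+w(f_1)\ge1\text{ for every link }(f,f_1)\text{ of nonzero forms}\}.$$

Take $y\in N(\varepsilon)$ at which no member of $\mathcal F$ vanishes. Choose $b_t$ successively to minimise $|f(y)|$ among the members outside the span of those already chosen, and define $w$ by $|b_t(y)|=\varepsilon^{w_t}$. Then
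$$\varepsilon^{w(f)}\le|f(y)|\le C\varepsilon^{w(f)}\qquad(f\in\mathcal F),\tag{7}$$
and so $w\in P_b$. Conversely, take any $b$ and any $w\in P_b$, and define $y$ by $b_t(y)=c_0^{q+1-t}\varepsilon^{w_t}$. If the constant $c_0>0$ is small enough, the term in $b_{t(f)}$ dominates the expansion of every $f\in\mathcal F$. Then
$$\varepsilon^{w(f)}/C\le|f(y)|\le\varepsilon^{w(f)}\qquad(f\in\mathcal F),\tag{8}$$
and so $y\in N(\varepsilon)$. Under either substitution, Lebesgue measure becomes a constant multiple of $\Lambda^q\exp\{-\Lambda s(w)\}\,dw$. Let $s_b$ be the minimum of $s$ on $P_b$, attained on the face $F_b$ of dimension $e_b$. By Lemma 1,
$$\mathrm{vol}\,N(\varepsilon)\asymp\max_b\,\varepsilon^{s_b}\Lambda^{e_b}.\tag{9}$$

For $w\in P_b$ let $U_x=\mathrm{span}\{b_t:w_t>x\}$, so that $f\in U_x$ if and only if $w(f)>x$. If $0<x<\frac12$ and neither $x$ nor $1-x$ is a coordinate of $w$, then $(U_{1-x},U_x)$ is a nested cover. Hence
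$$s(w)\ge\int_0^{1/2}(\dim U_{1-x}+\dim U_x)\,dx\ge r/2.$$
Suppose that $s(w)=r/2$. Then $w_1\le1$ and all these covers are minimum. They form a chain with $1+J(w)$ members, where $J(w)$ counts the distinct numbers $\min(w_t,1-w_t)$ lying in $(0,\frac12)$. So $J(w)\le m-1$. The vectors in $[0,1]^q$ with $J(w)\le j$ lie in finitely many affine spaces of dimension at most $j$. Therefore $s_b=r/2$ implies $e_b\le m-1$.

Call $b$ *leading* if $s_b=r/2$ and $e_b=m-1$. Given a chain of $m$ nested minimum covers, choose $b$ so that each space in the flag
$$S_1\subsetneq\cdots\subsetneq S_m\subseteq T_m\subsetneq\cdots\subsetneq T_1$$
is spanned by an initial segment of $b$. There are then vectors $w^{(1)},\ldots,w^{(m)}$ with
$$w^{(i)}(f)=\tfrac12\{1(f\in S_i)+1(f\in T_i)\}\qquad(f\in\mathcal F).\tag{10}$$
They lie in $P_b$, because links occur in both orders, and they have $s=r/2$. Their successive differences are nonzero and have disjoint supports, so they are affinely independent. Thus $b$ is leading, and (9) gives (i). Bases that are not leading contribute a vanishing share.

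If $u$ or $v$ is zero, then $k=2$ and the other assertions are trivial, so assume that $u,v\in\mathcal F$. For leading $b$ and $w\in F_b$,
$$w(u)+w(v)=\int_0^{1/2}\{1(u\in U_{1-x})+1(u\in U_x)+1(v\in U_{1-x})+1(v\in U_x)\}\,dx\ge k/2.$$
By (7), $|uv|>M\varepsilon^{k/2}$ forces $w(u)+w(v)<k/2-\log(M/C)/\Lambda$. Lemma 1(ii) now gives (ii).

For (iii), take a nested minimum cover at which the count equals $k$, and extend it to a chain of $m$ by Lemma 2(ii). Its vector (10) lies on $F_b$ for a leading $b$ and has $w(u)+w(v)=k/2$. Apply Lemma 1(i) and (8) to a small neighbourhood of that vector.

Finally, for leading $b$ a dense subset of $F_b$ has $J(w)=m-1$. The chain belonging to such a $w$ must begin with $(S^*,T^*)$, since otherwise it could be lengthened. Hence $w(f)$ vanishes identically on $F_b$ if and only if $f\notin T^*$. If, say, $u\in T^*$, then $|uv|>\eta$ forces $w(u)\le\log(C/\eta)/\Lambda$, and Lemma 1(iii) applies. If neither form is in $T^*$, then $|uv|\le\eta$ forces $w(u)+w(v)\ge\log(1/\eta)/\Lambda$, and Lemma 1(ii) applies. □

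To pass from prior to posterior we use tests and prior mass, in the manner of Ghosal et al. (2000). This covers scheme (c) without any condition of analyticity on the likelihood. Put $\varepsilon_n=n^{-1/2}$ and $G(\varepsilon)=\pi(\rho\le\varepsilon)$. Let $I_n(D)$ be the integral over $D$, with respect to $\pi$, of the likelihood ratio of $\theta$ to $\theta_0$.

LEMMA 5. *Suppose that $G(\varepsilon)\asymp\varepsilon^a\{\log(1/\varepsilon)\}^{m-1}$ as $\varepsilon\to0$, for some $a>0$. For sets $D_n$, put $G_n(t)=\pi(D_n\cap\{\rho\le t\varepsilon_n\})/G(\varepsilon_n)$. Then*

(i) $\log I_n(\Theta)=\log G(\varepsilon_n)+O_p(1)$;

(ii) *if $G_n(t)\to0$ for every $t>0$, then $\Pi_n(D_n)=o_p(1)$;*

(iii) *if $\liminf G_n(t)>0$ for every $t>0$, then $1/\Pi_n(D_n)=O_p(1)$.*

*Proof.* The third cumulant array of $X$ is $\lambda^{\otimes3}$ times the third cumulant of $U$, and cumulants are polynomials in moments. On the support of $\pi$, the vector of moments of order at most three therefore differs from its true value by at least $\rho/C$.

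Let $A_n$ be the event that the corresponding sample moments are within $M\varepsilon_n$ of their true values. Its probability is at least $1-C/M^2$. All moments of $X$ are bounded on the support of $\pi$. For an even integer $s>a$, Markov's inequality thus gives $\mathrm{pr}_\theta(A_n)\le C_M\min\{1,(\varepsilon_n/\rho)^s\}$. Hence
$$E\{I_n(D_n)1_{A_n}\}=\int_{D_n}\mathrm{pr}_\theta(A_n)\,d\pi\le C_M\,G(\varepsilon_n)\sum_{j\ge0}2^{-js}G_n(2^j).$$
Since $G_n(2^j)\le C2^{ja}$, we obtain $I_n(\Theta)=O_p\{G(\varepsilon_n)\}$. Under the hypothesis of (ii), dominated convergence gives $I_n(D_n)=o_p\{G(\varepsilon_n)\}$.

For the lower bounds we show that the Hellinger distance between the laws of $X$ under $\theta$ and $\theta_0$ is at most $C\rho$ when $\rho$ is small. This holds for the distance between $N(\mu,\Gamma)$ and $N(\xi_0,\Sigma_0)$, so it remains to compare the law of $X$ with $N(\mu,\Gamma)$ in scheme (c). An affine map reduces this to comparing $xU_0+(1-x^2)^{1/2}N_0$ with $N_0$. Here $U_0$ is the standardised $U$, $N_0$ is an independent standard normal variable, and $x^2=\sigma^2\lambda^{\rm T}\Gamma^{-1}\lambda$. For the Hermite polynomials $H_j$ we have $EH_1(U_0)=EH_2(U_0)=0$ and
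$$E|H_j(U_0)|\le E(|U_0|+|N_0|)^j\le C^j(j!)^{1/2}.$$
By Mehler's formula, for small $x$ the chi-squared divergence is $\sum_{j\ge3}x^{2j}\{EH_j(U_0)\}^2/j!=O(|\lambda|^6)$. It bounds the squared Hellinger distance, which proves the claim.

On $D_n'=D_n\cap\{\rho\le t\varepsilon_n\}$, the $L^1$ distance between the joint densities of the sample is consequently at most $Ct$. Averaging gives $E|I_n(D_n')/\pi(D_n')-1|\le Ct$. Thus $I_n(D_n)\ge G_n(t)G(\varepsilon_n)/2$ with probability at least $1-2Ct$. As $t$ is arbitrary, the hypothesis of (iii) implies $G(\varepsilon_n)/I_n(D_n)=O_p(1)$. That hypothesis holds for $D_n=\Theta$, which completes (i). Parts (ii) and (iii) follow from $\Pi_n(D_n)=I_n(D_n)/I_n(\Theta)$. □

## 5. INFERENCE WHEN MARGINALISING OVER OR CONDITIONING ON A NODE

THEOREM 1. *Under the assumptions of § 3·1, in schemes* (a) *and* (b),
$$\log B_n=-\frac r4\log n+(m-1)\log\log n+O_p(1).$$

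*Proof.* By Lemma 3(i), the part of $\{\rho\le\varepsilon\}$ in the support of $\pi$ is contained in
$$\{|\psi-\omega_0|\le C\varepsilon,\ y\in N(C\varepsilon)\}\tag{11}$$
for a large $R$. For small $\varepsilon$ it contains
$$\{|\psi-\omega_0|\le\varepsilon/C,\ y\in N(\varepsilon/C)\}\tag{12}$$
for a small $R$. The prior density of $(\psi,y)$ is bounded, and is bounded away from zero on (12). Lemma 4(i) therefore gives $G(\varepsilon)\asymp\varepsilon^{d+r/2}\{\log(1/\varepsilon)\}^{m-1}$, and Lemma 5(i) applies. In the submodel $\gamma=0$ we have $\rho\asymp|\omega-\omega_0|$, and the same argument gives an integrated likelihood ratio of order $n^{-d/2}$. □

Counting parameters would give the penalty $(q/2)\log n$. Since $r\le q$, this is always at least twice the correct leading term. If $L$ is a common parent of $p\ge3$ otherwise unconnected nodes and is marginalised over, then $r=p$ and $m=1$, in agreement with Drton et al. (2017, 2025).

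THEOREM 2. *Under the assumptions of § 3·1, in schemes* (a) *and* (b), *let $g$ be a target with pair $(u,v)$ and index $k$.*

(i) *For every $M_n\to\infty$, $\Pi_n(|g-g_0|>M_nn^{-k/4})=o_p(1)$.*

(ii) *If $k<2$ and $b>k/4$, then $\Pi_n(|g-g_0|>n^{-b})$ is bounded away from zero in probability.*

(iii) *If $u\in T^*$ or $v\in T^*$, then $\Pi_n(|g-g_0|>\eta)=o_p(1)$ for every $\eta>0$.*

(iv) *If $u\notin T^*$ and $v\notin T^*$, then $\Pi_n(|g-g_0|\le\eta_n)=o_p(1)$ for every $\eta_n\to0$.*

*Proof.* In each case let $D_n$ be the set whose posterior probability is at issue, and fix $t>0$. By Lemma 3(ii), on $D_n\cap\{\rho\le t\varepsilon_n\}$ and for large $n$ we have
$$|uv|\ge M_n\varepsilon_n^{k/2}/C,\qquad|uv|\ge\eta/C,\qquad|uv|\le C(\eta_n+t\varepsilon_n)$$
in cases (i), (iii) and (iv) respectively. The inclusion in (11), with Lemma 4(ii) or (iv), gives $G_n(t)\to0$, and Lemma 5(ii) applies.

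In case (ii) we may assume that $b<\frac12$. Choose $a$ with $k/2<a<2b$, and take $\varepsilon=t\varepsilon_n$ in (12). By Lemma 4(iii), the part of (12) on which $|uv|>(\varepsilon/C)^a$ has prior mass of order $G(\varepsilon_n)$. By Lemma 3(ii) it lies in $D_n$ for large $n$. Now use Lemma 5(iii). □

The four kinds of behaviour are therefore $k=2$, $k=1$, $k=0$ with one of the forms in $T^*$, and $k=0$ with neither in $T^*$. For the model as a whole they reduce to three.

COROLLARY 1. *Under the same assumptions, in schemes* (a) *and* (b), *the following hold.*

(i) *If $r=q$ and $m=1$, the posterior contracts at rate $n^{-1/4}$ for $\gamma$, and at rate $n^{-1/2}$ for the other path coefficients and for $\delta_1,\ldots,\delta_p$.*

(ii) *If $r=q$ and $m>1$, it is consistent for all these parameters, but has no polynomial rate for $\gamma$.*

(iii) *If $r<q$, then $\Pi_n(|\gamma|\le\eta_n)=o_p(1)$ for every $\eta_n\to0$.*

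*Proof.* If $r=q$, then $T^*$ contains all forms. If also $m=1$, then $(S^*,T^*)$ is the only nested minimum cover and every index is $2$. If instead $m>1$, some nested minimum cover has $y_j\notin T$ for some $j$, and the pair $(y_j,y_j)$ has index $0$. If $r<q$, some $y_j$ lies outside $T^*$. □

## 6. CONDITIONING ON A HIDDEN HALF-LINE

In scheme (c) the absence of skewness forces $\lambda$ towards zero, so that consistency is assured. The graph still determines the rates. Recall that $r$, $m$ and $k$ are now computed with all observed nodes active.

THEOREM 3. *Under the assumptions of § 3·1, in scheme* (c),
$$\log B_n=-\frac{2q+r}{12}\log n+(m-1)\log\log n+O_p(1).$$
*Parts* (i) *and* (ii) *of Theorem 2 hold with $k/4$ replaced by $(4+k)/12$.*

*Proof.* Put $y=\varepsilon^{1/3}\tilde y$. The conditions that $|y|^3\le\varepsilon$ and that $|u(y)v(y)|\le\varepsilon$ for all links become $\tilde y\in N(\varepsilon^{1/3})$, with $R=1$. Thus (11) and (12) hold with $\varepsilon^{1/3}N(\varepsilon^{1/3})$ in place of $N(\varepsilon)$, and Lemma 4(i) gives
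$$G(\varepsilon)\asymp\varepsilon^{d+q/3+r/6}\{\log(1/\varepsilon)\}^{m-1}.$$
The first assertion follows as in Theorem 1. For the pair of a target, $u(y)v(y)=\varepsilon^{2/3}u(\tilde y)v(\tilde y)$. The threshold in Lemma 4(ii) and (iii) becomes $\varepsilon^{2/3}(\varepsilon^{1/3})^{k/2}=\varepsilon^{(4+k)/6}$. Its exponent is at most one, and less than one if $k<2$, so the proof of Theorem 2(i) and (ii) applies with this threshold. □

The possible exponents for a path coefficient between observed nodes are thus $1/3$, $5/12$ and $1/2$. With a single observed variable the theorem gives the rate $n^{-1/6}$ for $\gamma$, which is familiar from the skew-normal model (Rotnitzky et al., 2000).

## 7. READING THE RESULTS FROM THE GRAPH

Fix which of the true coefficients $\alpha_{ij}^0$ are nonzero. The *cell graph* records the recursion (1). For each $i<j$ it has a vertical arrow, which is $(i+1,j)\to(i,j)$ if $i\le\ell$ and $(i,j)\to(i+1,j)$ if $i>\ell$. When $\alpha^0_{ij}\ne0$ it also has an arrow from $(i,i)$ to the head of that vertical arrow.

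We turn the cell graph into a network in three steps.

1. Replace each cell $e$ by an arc $e^-\to e^+$ of capacity one, and each arrow $e\to f$ by $e^+\to f^-$. Join a source $o$ to $e^-$ for every input $e$.
2. Add a mirror copy with all arcs reversed. The image of a vertex $x$ is $x'$, with $x''=x$, and the sink is $o'$.
3. For every link, with cells $e$ and $f$ in that order, add a *bridge* $e^+\to(f^+)'$.

Arcs other than those of the cells and their mirror images have infinite capacity. Take an integral maximum flow. A *block* is a strongly connected component of its residual graph that cannot be reached from $o$ and cannot reach $o'$. A block is *crossing* if it meets both halves of the network.

THEOREM 4. *For all values of the nonzero true coefficients outside a proper algebraic set,*

(i) *$r$ is the value of the maximum flow;*

(ii) *$z_e\in T^*$ if and only if $e^+$ cannot be reached from $o$ in the residual graph;*

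(iii) *$2(m-1)$ is the number of crossing blocks that differ from their mirror images.*

*Proof.* The coefficient of $y_j$ in $z_e$ is a sum over paths from the corresponding input to $e$. Vertical arrows have weight one, and each other arrow has its own weight $\pm\alpha^0_{ij}$. Two systems of disjoint paths with the same ends and the same nonvertical arrows differ by a circulation on the vertical arrows. These arrows form a forest, so the systems coincide, and no terms cancel in Lindström's formula. Outside a proper algebraic set, the rank of the forms of any set of cells is therefore the largest number of disjoint paths from the inputs to that set.

For a cut $W$ of finite capacity, let $S_W$ be spanned by the forms of the cells whose arcs in the first half leave $W$. Define $T_W$ likewise from the second half. Induction along the cell graph shows that $e^+\notin W$ implies $z_e\in S_W$. Symmetrically, $(f^+)'\in W$ implies $z_f\in T_W$. No bridge leaves $W$, so $(S_W,T_W)$ is a cover of size at most the capacity of $W$.

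Conversely, let $(S,T)$ be a minimum cover. By Menger's theorem, at most $\dim S$ cells meet all paths from the inputs to the cells whose forms lie in $S$. Delete their arcs in the first half, and do the same for $T$ in the second half. Every path from $o$ to $o'$ uses a bridge and is therefore broken. The vertices still reachable from $o$ form a cut $W$ of capacity at most $r$. This proves (i). Moreover $e^+\notin W$ whenever $z_e\in S$, so $S\subseteq S_W$, and equality holds by dimension. Thus the minimum covers are exactly the pairs $(S_W,T_W)$ given by minimum cuts.

The set $W_0$ reachable from $o$ in the residual graph is the smallest minimum cut, and $T^*$ is the largest first member of a minimum cover. If $e^+\notin W_0$, then $z_e\in S_{W_0}\subseteq T^*$. If $z_e\in T^*$, the construction above applied to $(T^*,S^*)$ gives a minimum cut that omits $e^+$. This proves (ii).

The flow consists of $r$ paths through distinct cells in each half. The links $(u_1,v_1),\ldots,(u_r,v_r)$ of its bridges therefore have independent first members and independent second members. The ends of such a bridge are in one strongly connected component, and so on the same side of each minimum cut $W$. Counting dimensions shows that $S_W$ is spanned by the $u_s$ whose bridges lie outside $W$. A block is crossing exactly when it contains one of these bridges, because their reversals are the only residual arcs from the second half to the first. If $\mathcal K(W)$ is the set of crossing blocks outside $W$, it follows that
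$$S_W\subseteq S_{W_1}\quad\text{if and only if}\quad\mathcal K(W)\subseteq\mathcal K(W_1).\tag{13}$$

The complement $W^\circ$ of the mirror image of $W$ is a minimum cut, with $S_{W^\circ}=T_W$. The vertices of blocks are those lying in some but not all minimum cuts, and one block reaches another exactly when every minimum cut containing the first contains the second. Hence reflection permutes the blocks and reverses reachability. Applying (13) to $W$ and $W^\circ$, we see that $(S_W,T_W)$ is nested if and only if $\mathcal K(W)$ contains no block together with its mirror image. Thus $m-1$ is at most the number of mirror pairs of distinct crossing blocks.

To attain the bound we use an ordering device like that of Aspvall et al. (1979). Label the blocks $K$ by distinct powers of two, $\phi(K)$, increasing along reachability. Then $\chi(K)=\phi(K)-\phi(K')$ also increases along reachability, and takes distinct nonzero values on the blocks with $K\ne K'$. For $t\le0$, the union of $W_0$ and the blocks with $\chi\ge t$ is a minimum cut, and its cover is nested. As $t$ rises from $-\infty$ to $0$, one block from each mirror pair leaves the cut, one at a time. This proves (iii). □

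The network has $O(p^2)$ arcs and the flow is at most $q$, so the computation takes $O(qp^2)$ operations.

There is a simpler criterion in terms of a complementary graph. Let $H$ have the neighbours of $L$ as nodes, with an edge between $i<j$ whenever $i$ is active and the arrow $j\to i$ is missing.

COROLLARY 2. *If all true path coefficients are zero, then*

(i) *$r=q$ if and only if $H$ has a spanning subgraph whose components are single edges and odd cycles;*

(ii) *$r=q$ and $m=1$ if and only if every nonempty set of pairwise nonadjacent nodes of $H$ has more neighbours than elements.*

*For almost all true path coefficients, each condition on $H$ remains sufficient.*

*Proof.* With zero coefficients, the links of nonzero forms are the pairs $(y_i,y_j)$ for edges of $H$. In a nested minimum cover the nodes $j$ with $y_j\notin T$ form a set $J$ of pairwise nonadjacent nodes, and $S$ is spanned by the coordinates of its boundary $\mathrm{bd}(J)$. Conversely, every such $J$ gives a nested cover, of size $q-|J|+|\mathrm{bd}(J)|$. This proves (ii). Part (i) follows from the theorem of Tutte (1953) that the stated subgraph exists if and only if $|\mathrm{bd}(J)|\ge|J|$ for all such $J$.

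By Theorem 4, $r$ and $m$ are constant for almost all coefficients. Let the coefficients tend to zero through such values. By compactness of Grassmannians, nested covers of given dimensions have a limit point, which is a nested cover at zero with the same dimensions. Apply this to covers of size less than $q$, and to covers of size $q$ with $S\neq0$. □

The odd-cycle rule for identification asks for one odd cycle in each component of the complementary graph. It neither implies nor is implied by condition (i), as is shown by a single edge and by a triangle with two pendant edges at one node. Condition (ii) implies both.

## 8. SOME IMPLICATIONS

In all the examples $L$ has no parents and is marginalised over.

Suppose first that $L$ points to all nodes of a complete graph on $s\ge2$ variables, and to $t\ge2$ indicators that have no other neighbours. By Theorem 1(i) of Stanghellini & Wermuth (2005) the model is identified. Give the indicators the highest numbers. Then the links are the edges of $H$ at all true values, and the proof of Corollary 2 lists the nested minimum covers. They correspond to $J=\varnothing$ when $t\ge s$, and to the set $J$ of all $s$ variables when $t\le s$. In the latter cover $S=T$ is spanned by the coordinates of the indicators, and contains neither form in the pair of any arrow among the $s$ variables. Theorems 1 and 2 give the following.

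| Indicators | $r$ | $m$ | Order of $B_n$ | Posterior of each path coefficient among the $s$ variables |
|---|---|---|---|---|
| $t>s$ | $s+t$ | $1$ | $n^{-(s+t)/4}$ | Contracts at rate $n^{-1/2}$ |
| $t=s$ | $2t$ | $2$ | $n^{-t/2}\log n$ | Consistent, with no polynomial rate |
| $t<s$ | $2t$ | $1$ | $n^{-t/2}$ | Stays away from the true value |

Thus, with a treatment, a response and two indicators of a suspected confounder, the treatment effect has no polynomial posterior rate if the confounder is absent. If one covariate is added, pointing to treatment and response and also allowed to depend on the confounder, the posterior is inconsistent. In both cases the Bayes factor correctly tends to zero.

The true coefficients can change the outcome. Let $3\to2\leftarrow4$ and $2\to1$, with $L$ pointing to all four nodes. The missing arrows give the products
$$y_3y_4,\qquad y_1(y_3-\alpha^0_{23}y_2),\qquad y_1(y_4-\alpha^0_{24}y_2).$$
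If $\alpha^0_{23}=\alpha^0_{24}=0$, then $r=3$, and the only nested minimum cover has $S=0$ and $T=\mathrm{span}(y_1,y_3,y_4)$. The three path coefficients among the observed nodes have index $1$, and hence rate $n^{-1/4}$, while the posterior keeps the coefficient of $L\to2$ away from zero. If $\alpha^0_{23}\neq0$, the four forms in the first two products are independent. Then $r=4$ and all coefficients are consistently estimated, although node $2$ is isolated in $H$.

Finally, consider a sequential trial of the kind discussed by Stanghellini & Wermuth (2005, § 7). The first treatment points to an intermediate variable, to the second treatment and to the outcome. The intermediate variable points to the second treatment, which points to the outcome, and $L$ points to the intermediate variable and to the outcome. The single missing arrow gives the product of the two coordinates, so that $r=q=2$, $m=2$ and $B_n$ is of order $n^{-1/2}\log n$. Both arrows from a treatment to the outcome have index $2$, whereas the effects of $L$ have no polynomial rate. One auxiliary child of $L$ turns the links into those of a triangle. Then Corollary 1(i) applies and $B_n$ is of order $n^{-3/4}$.

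## 9. DISCUSSION

In schemes (a) and (b) the true value need not be identified. By Lemma 3, the nearby values that give the same distribution form a union of linear spaces in the coordinates $y$. Consistency, when it holds, arises because the prior mass of the well-fitting values accumulates where these spaces meet. The conclusions are the same for all priors allowed in § 3·1. They may fail for a prior with an atom, a pole or a zero at $\gamma=0$, and they say nothing about the choice among maximum likelihood estimates.

The results are pointwise in the true value, and concern a hidden variable with no effect at all. We have not treated several hidden variables, or a hidden variable of which only some arrows vanish. The latter case would be needed to apply the information criterion of Drton & Plummer (2017) to all subgraphs of a given graph.
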